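# How Many Clustering Patterns Does Queue-Aware Network MIMO Need? A Threshold at the Path-Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network MIMO architecture of Cui, Huang and Lau, a controller watches the queues and selects a *clustering pattern*, a partition of the base stations into clusters of at most $N_B$ members. There are exponentially many patterns, and we determine how many must be kept. Consider a $d$-dimensional lattice network with Rayleigh fading and path-loss exponent $\alpha>d$. With all patterns available, the largest traffic rate that can be offered to every user at finite delay is $(\alpha/d-1)\log N_B+O(1)$. We prove that the best library of $m$ patterns falls short of this by $\Theta(\log N_B)$ if $m<\alpha$, by $\Theta(\log\log N_B)$ if $m=\alpha$, and by $O(1)$ if $m>\alpha$. The threshold depends on neither the size nor the dimension of the network. The converse covers clusters of any shape, all queue-aware selection rules and all power controls. The matching scheme cycles through shifted cubic patterns with fixed power profiles. For compact clusters we also find the leading coefficient of the critical loss, which is $1-d/\alpha$.

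## I. Introduction

Joint precoding removes interference inside a cluster of base stations (BSs) but leaves the interference between clusters. With *static clustering*, this residual interference makes the spectral efficiency saturate [2], and the mobile stations (MSs) near cluster edges become the bottleneck [3], [4].

*Dynamic clustering* moves the edges over time. In the design of Cui, Huang and Lau [1], a central controller selects a pattern from the queue states, and each cluster then computes its precoders and powers. Their Q-factor has an entry for every pattern and queue state, and their selection rule minimizes over all patterns. Between these extremes lie *semi-static* designs, which share resources among a few overlapping patterns, sometimes with power shaping [5], [6]. Park, Lee and Heath [7] use edge coloring to count the patterns needed for each pair of neighboring BSs to cooperate at least once.

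These works leave open how much is lost by keeping only $m$ patterns, when the patterns and the control policy are both chosen optimally. To our knowledge, no converse valid for all libraries was known, and no library of bounded size was known to be optimal within a constant. There are three difficulties.

- **Arbitrary Cluster Shapes:** Clusters may be thin or disconnected, and one pattern may be built to cover the edges of another. The converse must find an obstruction in every library.
- **Adaptive Power Control:** A policy may silence one side of an edge, favor a whole cluster, or exploit fades of the interfering links. None of this may be excluded.
- **Leakage of the Precoders:** A beam spreads its power over the whole cluster. A constant gap requires bounds on this spread that are uniform in the cluster size.

In this paper we show that the answer is decided by comparing $m$ with the path-loss exponent (Theorem 1). For the exponent $3.5$ used in the simulations of [1], four patterns are optimal within a constant, whereas any three lose a fixed fraction of the throughput as the clusters grow. Power allocation is essential here: with equal powers, no fixed number of patterns suffices (Theorem 2).

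Several ingredients are classical. Diagonally shifted grids go back to Kolmogorov and Ostrand [8]. The topological step is a parametric form of the Lebesgue covering argument, which we derive from Browder's theorem [9]. Trading one side of an edge against the other follows the idea of the cycle bounds for treating interference as noise [10].

*Table I: Acronyms*

| Acronym | Meaning |
|---|---|
| BSC | base station controller |
| CSI, CCSI | channel state information, intra-cluster CSI |
| ZF, ZF-DPC | zero-forcing, zero-forcing dirty-paper coding |

## II. System Models

This section describes the network and the admissible controls. We use the architecture of [1], with Rayleigh fading and unlimited buffers. Logarithms are natural and $|\cdot|$ is the maximum norm on $\mathbb R^d$.

### A. System Topology

The BSs form the set $\mathcal B=\{1,\dots,n\}^d$. Each has $N_t$ antennas and serves $K\le N_t$ single-antenna MSs. The cell of MS $i$ is $b_i$.

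A *pattern* $C$ is a partition of $\mathcal B$ into clusters of at most $N_B$ BSs, of any shape. The cluster containing $b_i$ is $\omega(i)$. A *library* $\mathcal C$ is a set of patterns. We put $L=N_B^{1/d}$.

### B. Physical Layer Model

Let $g(x)=(1+|x|)^{-\alpha}$, where $\alpha>d$.

**Assumption 1 (Channels).** The row vector $\mathbf h_{i,b}$ from BS $b$ to MS $i$ has $\mathcal{CN}(0,\sigma_{i,b})$ entries, independent over antennas, links and slots. For constants $\sigma_\pm>0$,
$$\sigma_-\,g(b_i-b)\le\sigma_{i,b}\le\sigma_+\,g(b_i-b).$$

Since constant factors are free, the case $d=2$ includes the hexagonal layout.

MS $i$ has a precoder $\mathbf w_i=(\mathbf w_{i,b})_b$ supported on $\omega(i)$. Write $\mathbf h_j\mathbf w_i=\sum_b\mathbf h_{j,b}\mathbf w_{i,b}$. We normalize $\mathbf h_i\mathbf w_i=1$, so that the power $p_i$ allocated to MS $i$ is its received power. Intra-cluster interference is removed in one of two ways.

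- Under ZF, as in [1], $\mathbf h_j\mathbf w_i=0$ for all other MSs $j$ of the cluster.
- Under ZF-DPC [11], the MSs of the cluster are ordered. Only those before $i$ are nulled, and the remaining interference is pre-cancelled.

In both cases the rate, the inter-cluster interference and the BS power are
$$R_j=\log\Big(1+\frac{p_j}{1+I_j}\Big),\qquad I_j=\sum_{i:\,\omega(i)\ne\omega(j)}p_i|\mathbf h_j\mathbf w_i|^2,\qquad P_b=\sum_ip_i\|\mathbf w_{i,b}\|^2. \tag{1}$$

All our results hold for ZF-DPC with any $N_t\ge K$. For ZF we need spare antennas. Let $\sigma_0=\min_i\sigma_{i,b_i}$, $\bar\sigma(x)=\max\{\sigma_{i,b}:b_i-b=x\}$ and $\chi=K\sum_{x\ne0}\bar\sigma(x)/\sigma_0$. We require
$$N_t>2K,\qquad N_t\chi\le\theta\,(N_t-K)(N_t-2K)\quad\text{for a constant }\theta<1. \tag{2}$$
Since $\chi$ is bounded, (2) holds once $N_t$ exceeds a number independent of $N_B$ and $n$.

### C. Bursty Source Model

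**Assumption 2 (Arrivals).** The arrivals $A_i(t)\ge0$ are i.i.d. over MSs and slots, independent of the channels, with mean $\lambda$ and finite variance $v$. One such law is given for each $\lambda$.

The queues start empty and follow $Q_i(t+1)=[Q_i(t)-R_i(t)]^++A_i(t)$.

### D. Pattern Selection and Power Control Policy

**Definition 1 (Policy).** A policy for a library $\mathcal C$ makes three possibly randomized decisions in each slot.

1. The BSC selects $C(t)\in\mathcal C$ from the current queue states and the entire past.
2. The precoders are selected from the same information and the current CCSI.
3. The powers are selected from all of the above and the current CSI of the whole network.

The policy is *feasible* if $\limsup_T\frac1T\sum_{t<T}\mathbb E P_b(t)\le\overline P$ for every $b$. It *supports* $\lambda$ if it is feasible and every average delay $\lambda^{-1}\limsup_T\frac1T\sum_{t<T}\mathbb EQ_i(t)$ is finite.

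**Remark 1 (Scope of the Policy Class).** As in [1], the pattern cannot depend on the current fading. Step 3 includes the queue-aware iterative water-filling of [1] and any centralized power control. Our converse uses only (1) and $\mathbf h_i\mathbf w_i=1$, so it also covers other precoders based on CCSI.

## III. Problem Formulation

We now define the cost of a small library, in the regime where interference rather than noise limits the rates.

**Assumption 3 (Large Interference-Limited Network).** We have $n\ge N_B^3$ and $L^\alpha\le\overline P\le L^a$, for an arbitrary constant $a\ge\alpha$.

The lower bound on $\overline P$ says that a BS can be heard across a cubic cluster.

**Problem 1 (Cost of a Small Library).** Let $\lambda_m^*$ be the supremum of the rates supported with some library of at most $m$ patterns. Let $\lambda_\infty^*$ be the supremum when all patterns are available. For fixed $m$, determine the growth of
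$$\mathrm{Gap}_m=\lambda^*_\infty-\lambda^*_m\qquad\text{as }N_B\to\infty.$$

Throughout, $N_B$ is large. Constants in $O(\cdot)$, $\Theta(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ may depend on $d,\alpha,a,K,N_t,\sigma_\pm,\theta,m$ and on the constants $D,D_0$ introduced below. They never depend on $N_B$, $n$, $\overline P$, the library or the policy.

Our reference level is
$$\overline R=(\alpha-d)\log L=(\alpha/d-1)\log N_B .$$
This is the familiar estimate for the center of a cubic cluster, since $\sum_{|x|>L}g(x)$ has order $L^{d-\alpha}$. The question is how many patterns are needed to give this rate to *every* MS.

## IV. Low Complexity Solution with Few Patterns

We first show that a cluster can realize any prescribed power profile. We then choose the patterns and the profiles.

### A. Precoders with a Prescribed Power Profile

**Lemma 1 (Localized Precoding).** For every cluster $\omega$ and every $\pi:\omega\to(0,\infty)$, there are precoders and powers, depending only on the CCSI and independent randomization, such that
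$$\mathbb E\log p_i\ge\log\pi(b_i)-O(1),\qquad \mathbb EP_b\lesssim\sum_{b'\in\omega}\pi(b')\,g(b-b').$$
Under ZF one can take $p_i=\pi(b_i)$.

*Proof:* See Appendix A.

### B. Shifted Patterns and Their Power Profiles

Let $m>d$ and $\ell=\lfloor L/m\rfloor$. A *wall* is a hyperplane $\{x^q=s\ell+\frac12\}$, where $x^q$ is the $q$th coordinate and $s\in\mathbb Z$. Its *color* is $s\bmod m$. Pattern $C_c$ is obtained by cutting $\mathcal B$ along all walls of color $c$, so its clusters are boxes of side at most $L$. A cell is *deep* in $C_c$ if it is at distance at least $\ell/2$ from all walls of color $c$.

Let $r_q(b)\in[\frac12,\frac\ell2]$ be the distance from $b^q$ to $\ell\mathbb Z+\frac12$. Take $\beta=\frac{\alpha-d}{m-d}$ if $m>\alpha$, and $\beta=\frac{m-d}{m-d+1}$ otherwise. In both cases $0<\beta<1$. Define
$$\phi(b)=\prod_{q=1}^d\Big(\frac{\ell}{r_q(b)}\Big)^{\beta},\qquad \psi(b)=\frac{\phi(b)}{\log\ell}\Big(\frac{\ell}{\max_qr_q(b)}\Big)^{d(1-\beta)},$$
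and, for a small constant $\epsilon>0$,
$$\pi_c(b)=\epsilon L^{\alpha-d}\big(\phi(b)+\psi(b)\,\mathbf 1[b\text{ is deep in }C_c]\big).$$

**Algorithm 1 (Cyclic Clustering with Fixed Power Profiles)**

- **Step 1 [Pattern Selection]:** In slot $t$, use $C_c$ with $c=t\bmod m$.
- **Step 2 [Per-cluster Precoding]:** Each cluster applies Lemma 1 with the profile $\pi_c$.

**Lemma 2 (Throughput and Delay).** Algorithm 1 supports every $0<\lambda\le\lambda_0$, where
$$\lambda_0=\begin{cases}\overline R-O(1),& m>\alpha,\\[2pt] \overline R-\big(\frac\alpha m-1\big)\log N_B-\big(1-\frac dm\big)\log\log N_B-O(1),& d<m\le\alpha.\end{cases}$$
Under ZF, the average delay of every MS is at most $2m+O((1+v)/\lambda)$ slots.

*Proof:* See Appendix B.

**Remark 2 (Interpretation of the Threshold).** Consider the MSs within distance $\rho$ of a point where walls of $d$ colors cross. In each of these $d$ patterns they lose about $(\alpha-d)\log(L/\rho)$. They form only a fraction $(\rho/L)^d$ of a cluster, so the other $m-d$ patterns can raise their power by almost $(L/\rho)^d$ at constant cost. The gain covers the loss when $(m-d)d\ge d(\alpha-d)$, that is, when $m\ge\alpha$. At equality all $\Theta(\log L)$ scales need the full boost, and sharing the power among them costs $\log\log L$.

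## V. Converse for Queue-Aware Policies

We now show that no policy escapes the balance in Remark 2. The proof locates crossings in an arbitrary library and bounds a weighted sum of rates around them.

### A. Windows and Probes

**Definition 2 (Balanced Window).** The *window* of a cube $z+[0,\rho]^d\subseteq[0,n]^d$ with side $\rho\ge1$ is the probability vector
$$\mu_{z,\rho}(b)=\rho^{-d}\,\mathrm{vol}\big((z+[0,\rho]^d)\cap(b+[-1,0]^d)\big),\qquad b\in\mathcal B.$$
It is *balanced* in $C$ if $\mu_{z,\rho}(\omega)\le\frac12$ for all $\omega\in C$.

A window is continuous in $(z,\rho)$. Its entries are at most $\rho^{-d}$, and its support has diameter at most $2\rho$. Put
$$\eta=\frac{\alpha-d}{a},\qquad\rho_-=L^{\alpha/(2\alpha-d)},\qquad\rho_+=\sqrt{\rho_-L}.$$
A *bulk window* has side $DL$, for a constant $D\ge3$ with $D^{-d}\le\eta/4$. It gives every cluster mass at most $\eta/4$.

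**Definition 3 (Probe).** A *probe* is a list of $J\le\log_2L$ windows $\mu_l$, with sides $\rho_l\in[\rho_-,\rho_+]$, such that the Gram matrix of the vectors $\rho_l^{d/2}\mu_l$ has row sums at most $6$. We write
$$\bar\mu=\frac1J\sum_l\mu_l,\qquad\delta=\frac1J\sum_l\log\frac L{\rho_l}.$$
A probe is balanced if all its windows are.

**Lemma 3 (Unavoidable Crossings).** Take any $d$ patterns and any cube $\mathcal Z\subseteq[L,n-2L]^d$ of side $3LN_B$. There are $z_0\in\mathcal Z$ and two probes, balanced in all $d$ patterns, whose cubes lie in $z_0+[-L,2L]^d$:

- the first has $J=1$ and side $\rho_-$;
- the second has $J=\lfloor\log_2(\rho_+/\rho_-)\rfloor=\Theta(\log L)$.

If all clusters have diameter at most $D_0L$, then side $(D_0+3)L$ suffices for $\mathcal Z$.

*Proof:* See Appendix C.

### B. Per-Slot Rate Bounds

Let $R(\mu)=\sum_b\mu(b)R_b$, where $R_b$ is the rate of the first MS in cell $b$. The symbol $\xi$ denotes any nonnegative term with $\limsup_T\frac1T\sum_{t<T}\mathbb E\xi(t)=O(1)$.

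**Lemma 4 (Weighted Rates).** Fix a feasible policy and a bulk window $\nu$. In every slot there are a cluster $\omega^*\in C(t)$ and a number $\gamma\ge0$ such that
$$R(\nu)\le\overline R-\eta\gamma/2+\xi. \tag{3}$$
Moreover, every fixed probe whose cubes lie in the cube of $\nu$ satisfies
$$R(\bar\mu)\le\overline R+d\delta-\log J+\gamma+\xi, \tag{4}$$
$$R(\bar\mu)\le\overline R-(\alpha-d)\delta+\gamma+\xi\qquad\text{if the probe is balanced in }C(t). \tag{5}$$
The term $\gamma$ can be dropped from (4) and (5) when $\omega^*$ misses the support of $\bar\mu$.

*Proof:* See Appendix D.

**Remark 3 (Interpretation of $\gamma$).** The number $\gamma$ measures how far one cluster overpowers its surroundings. This may help a probe, but by (3) the surrounding MSs pay for it in proportion.

### C. The Threshold

The lemmas combine to solve Problem 1.

**Theorem 1 (Number of Clustering Patterns).** Under Assumptions 1–3, for ZF-DPC and for ZF satisfying (2), we have $\lambda^*_\infty=\overline R+O(1)$ and
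$$\mathrm{Gap}_m=\begin{cases}\Theta(\log N_B),& m<\alpha,\\ \Theta(\log\log N_B),& m=\alpha,\\ O(1),& m>\alpha.\end{cases}$$
Hence the smallest library that is optimal within a constant has exactly $\lfloor\alpha\rfloor+1$ patterns.

**Theorem 2 (Compact Clusters and Equal Powers).** Keep the conditions of Theorem 1.

1. Suppose the library may only use clusters of diameter at most $D_0L$, for a constant $D_0\ge1$. If $m=\alpha$, then
$$\mathrm{Gap}_m=\Big(1-\frac d\alpha+o(1)\Big)\log\log N_B .$$
If $d<m<\alpha$, then
$$\frac{\alpha-d}{2\alpha-d}\Big(\frac\alpha m-1\Big)-o(1)\le\frac{\mathrm{Gap}_m}{\log N_B}\le\frac\alpha m-1+o(1).$$
2. Suppose that in each slot all MSs receive the same power. Then, for every fixed $m$, every supported rate is at most $\overline R-\Omega(\log N_B)$.

*Proof:* Both theorems are proved in Appendix E.

## VI. Examples and Discussions

Take a planar network with compact clusters and $\alpha=3.5$. The full set of patterns yields $0.75\log N_B+O(1)$ per MS, and so do four patterns used in rotation. With three patterns, the best coefficient of $\log N_B$ lies between $7/12$ and $0.7$, whatever use is made of the queue states. For the configuration $N_t=4$, $K=1$ of [1], condition (2) reads $\chi<3/2$.

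The exponent $\alpha=4$ is critical. In the plane, five patterns lose a constant, while the best four compact patterns lose $(\frac12+o(1))\log\log N_B$.

Algorithm 1 never reads a queue. Thus, under equal traffic, queue-aware selection among all patterns adds at most a constant to its per-user throughput.

These statements are asymptotic in $N_B$, with unoptimized constants, and they do not predict the gains for clusters of two or three BSs. They concern receivers that treat inter-cluster interference as noise and precoders that use only CCSI. The exact coefficient of the loss for $m<\alpha$ and the case of unequal traffic remain open.

## VII. Summary

The number of clustering patterns that network MIMO needs is set by the path-loss exponent. Edges of $d$ patterns must cross, and the MSs near a crossing can be compensated by extra power in the remaining patterns. The compensation is complete up to a constant exactly when the library has more than $\alpha$ patterns.

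## Appendix A: Proof of Lemma 1

**ZF-DPC.** Let $\mathbf H$ be the channel matrix of the cluster, with rows in encoding order. Let $\boldsymbol\Pi$ be diagonal, with entry $\pi(b)$ on the antennas of BS $b$. Factor $\mathbf H\boldsymbol\Pi^{1/2}=\mathbf T\mathbf U^*$, where $\mathbf T$ is lower triangular and $\mathbf U$ has orthonormal columns $\mathbf u_i$. Take
$$\mathbf w_i=\boldsymbol\Pi^{1/2}\mathbf u_i/T_{ii},\qquad p_i=|T_{ii}|^2.$$
These are ZF-DPC precoders, and $\mathbf U\mathbf U^*\preceq\mathbf I$ gives $P_b\le N_t\pi(b)$.

For a set $S$ of MSs, let $F(S)=\mathbb E\log\det(\mathbf H_S\boldsymbol\Pi\mathbf H_S^*)$. This function is submodular by the Hadamard–Fischer inequality. Its increments along the encoding order are the numbers $\mathbb E\log p_i$.

Assign to each MS a different antenna of its own BS. By Cauchy–Binet, the determinant is at least $|\det\mathbf G_S|^2\prod_{i\in S}\pi(b_i)$, where $\mathbf G_S$ is the square submatrix on the assigned antennas. Now $\det\mathbf G_S$ is affine in a diagonal entry $h$, and the coefficient is the complementary principal minor. For circularly symmetric $h$, Jensen's formula gives $\mathbb E\log|ch+c'|\ge\mathbb E\log|ch|$. Induction on $|S|$ yields
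$$F(S)\ge\sum_{i\in S}\big(\log\pi(b_i)-c_0\big)$$
for a constant $c_0$.

Edmonds' theorem [12] states that if $F$ is submodular with $F(\emptyset)=0$, and $\sum_{i\in S}y_i\le F(S)$ for all $S$, then $y$ is dominated by a convex combination of the increment vectors of the orderings. A random encoding order therefore gives the claim.

**ZF.** Define
$$M(x)=\frac{KN_t\,\bar\sigma(x)\,\mathbf 1[x\ne0]}{\sigma_0(N_t-K)(N_t-2K)},\qquad\Gamma=\sum_{k\ge0}M^{*k},$$
where $*$ is convolution on $\mathbb Z^d$. We have $M\lesssim g$, and $\sum_xM(x)\le\theta$ by (2). Among $k$ steps summing to $x$, one has length at least $|x|/k$. Hence $M^{*k}(x)\lesssim k^{1+\alpha}\theta^{k-1}g(x)$ for $k\ge1$, and $\Gamma\lesssim g$.

It suffices to construct, for every set $\omega$ of cells, ZF precoders depending only on its CCSI such that
$$\mathbb E\|\mathbf w_{i,b'}\|^2\le\frac{\Gamma(b'-b_i)}{\sigma_0(N_t-2K)}. \tag{6}$$
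We use induction on $|\omega|$, starting from the empty set. Let $i$ be the $k$th MS of cell $b$, and let $S=\omega\setminus\{b\}$. Write $\mathbf H_{Sb}$ for the channel from BS $b$ to the MSs of $S$, and similarly for the other blocks. The precoders $\mathbf w'_j$ of $S$ form a matrix $\mathbf W'$ with $\mathbf H_{SS}\mathbf W'=\mathbf I$.

Put $\mathbf V=\mathbf W'\mathbf H_{Sb}$. Let $\mathbf U$ have $N_t-K$ orthonormal columns in the kernel of the $K\times N_t$ matrix $\mathbf H_{bS}\mathbf V$, chosen as a function of that matrix. With $\dagger$ the pseudo-inverse, set
$$\mathbf u=\mathbf U(\mathbf H_{bb}\mathbf U)^\dagger\mathbf e_k,\qquad \mathbf w_i=(\mathbf u\text{ on }b,\ -\mathbf V\mathbf u\text{ on }S).$$
The MSs of $S$ receive $\mathbf H_{Sb}\mathbf u-\mathbf H_{SS}\mathbf V\mathbf u=\mathbf 0$. Those of $b$ receive $\mathbf H_{bb}\mathbf u-\mathbf H_{bS}\mathbf V\mathbf u=\mathbf e_k$. So $\mathbf w_i$ is a ZF precoder.

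Condition on all blocks except $\mathbf H_{bb}$. Then $\mathbf u$ is isotropic in the range of $\mathbf U$, and $1/(\sigma_{i,b}\|\mathbf u\|^2)$ has the Gamma law of shape $N_t-2K+1$. Therefore
$$\mathbb E[\mathbf u\mathbf u^*\mid\text{other blocks}]=\frac{\mathbf U\mathbf U^*}{\sigma_{i,b}(N_t-K)(N_t-2K)}.$$
Taking the trace gives (6) for $b'=b$. For $b'\in S$, the independence of $\mathbf W'$ and $\mathbf H_{Sb}$ gives
$$\mathbb E\|\mathbf w_{i,b'}\|^2\le\frac{N_t\sum_{j:\,b_j\in S}\sigma_{j,b}\,\mathbb E\|\mathbf w'_{j,b'}\|^2}{\sigma_0(N_t-K)(N_t-2K)}\le\frac{(M*\Gamma)(b'-b)}{\sigma_0(N_t-2K)}.$$
Since $M*\Gamma\le\Gamma$, the induction is complete. ∎

## Appendix B: Proof of Lemma 2

**Power.** Both $\phi$ and $\psi$ are at most $(2\ell)^d$. Lemma 1 gives $\mathbb EP_b\lesssim\epsilon L^\alpha$, so the policy is feasible for small $\epsilon$.

**Interference.** The precoders and powers are independent of the inter-cluster channels. Also $g*g\lesssim g$, because one of two vectors summing to $x$ has length at least $|x|/2$. Thus an MS $j$ in cell $b$ has
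$$\mathbb EI_j\lesssim\sum_{b'\notin\omega(j)}\pi_c(b')\,g(b'-b). \tag{7}$$
Write $r_q=r_q(b)$. Suppose all walls of color $c$ are at distance at least $r\in[\frac12,\frac\ell2]$ from $b$, and put $\Phi(r)=\prod_q(\ell/\max(r_q,r))^\beta$. We claim that
$$\sum_{|b'-b|\le s}\phi(b')\lesssim s^d\,\Phi(r)\qquad(s\ge r). \tag{8}$$

The sum over $\mathbb Z^d$ factors over the coordinates. If $s\le r_q/2$, each term of the $q$th factor is at most $(2\ell/r_q)^\beta$, and $r_q\ge r$. Otherwise, note that each distance $\frac12,\frac32,\dots$ occurs at most twice per period. Since $\beta<1$, the factor is $\lesssim s(\ell/\min(s,\ell))^\beta$, and $\min(s,\ell)\ge\max(r_q,r)/2$. This proves (8). Summing over dyadic shells gives
$$\sum_{|b'-b|\ge r}\phi(b')g(b'-b)\lesssim r^{d-\alpha}\Phi(r).$$

The function $\psi$ is $\ell$-periodic. Grouping the cells of one period by $s=\max_qr_q$ bounds its total by a constant times
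$$\frac{\ell^d}{\log\ell}\sum_{s}s^{-\beta}\,s^{(d-1)(1-\beta)}\,s^{-d(1-\beta)}=\frac{\ell^d}{\log\ell}\sum_s\frac1s\lesssim\ell^d.$$
Deep cells of other clusters are at distance at least $\ell/2$ from $b$. Their sum of $\psi(b')g(b'-b)$ is therefore $O(\ell^{d-\alpha})$. As $\Phi\ge1$, (7) gives $1+\mathbb EI_j\lesssim(L/r)^{\alpha-d}\Phi(r)$.

**Rates.** Define $\tilde R_c=\log\big(\pi_c(b)/(1+\mathbb EI_j)\big)$. By Lemma 1 and Jensen's inequality, $\mathbb ER_j\ge\tilde R_c-O(1)$ in pattern $C_c$. The interference bound gives
$$\tilde R_c\ge\overline R-(\alpha-d)\log\frac\ell r+\log\frac{\phi(b)+\psi(b)\mathbf 1[b\text{ deep}]}{\Phi(r)}-O(1). \tag{9}$$
Relabel the coordinates so that $r_1\le\dots\le r_d$. Put $\Sigma=\sum_q\log(\ell/r_q)$ and $\Delta=\sum_q\log(r_d/r_q)$. Then
$$\log\phi(b)=\beta\Sigma,\qquad\log\psi(b)=\Sigma-(1-\beta)\Delta-\log\log\ell.$$
Moreover $\phi(b)/\Phi(r_q)\ge1$ for all $q$, while $\phi(b)/\Phi(r_d)=e^{\beta\Delta}$ and $\Phi(\ell/2)=O(1)$.

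Sort the patterns by the distance from $b$ to their nearest wall. In each direction at most one wall is closer than $\ell/2$. So the $q$th distance is at least $r_q$ for $q\le d$, and $b$ is deep in the remaining $m-d$ patterns. Summing (9),
$$\sum_c\tilde R_c\ge m\overline R-(\alpha-d)\Sigma+\beta\Delta+(m-d)\max\{\log\phi(b),\log\psi(b)\}-O(1).$$

If $m>\alpha$, use $\log\phi(b)$ and $(m-d)\beta=\alpha-d$. The right side is at least $m\overline R-O(1)$.

If $m\le\alpha$, use $\log\psi(b)$ and $(m-d)(1-\beta)=\beta$. The right side is at least
$$m\overline R-(\alpha-m)\Sigma-(m-d)\log\log\ell-O(1),$$
where $\Sigma\le\log N_B+O(1)$. Dividing by $m$ gives the expressions for $\lambda_0$.

**Delay.** Under ZF-DPC put $\underline R_j=R_j$, which has finite variance. Under ZF put
$$\underline R_j=\tilde R_c-\log^+\frac{1+I_j}{1+\mathbb EI_j}\le R_j.$$
By Markov's inequality the subtracted term exceeds $s$ with probability at most $e^{-s}$, so its mean and variance are $O(1)$. Choose the constant in $\lambda_0$ so that $\underline R_j$ has mean at least $\lambda_0+1$ over a cycle.

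Let $\mathsf A_f$, $\mathsf S_f$ and $\underline{\mathsf S}_f$ be the sums of $A_j$, $R_j$ and $\underline R_j$ over cycle $f$. Put $U_f=[Q_j(fm)-\mathsf S_f]^+$. Then
$$U_0=0,\qquad U_{f+1}\le[U_f+\mathsf A_f-\underline{\mathsf S}_{f+1}]^+.$$
Kingman's bound [13] states that a reflected random walk started at zero, with i.i.d. steps $Y$ of negative mean, has mean at most $\mathrm{Var}(Y)/(2|\mathbb EY|)$. Hence $\mathbb EU_f$ is bounded, and it is $O(1+v)$ under ZF. During cycle $f+1$ we have $Q_j\le U_f+\mathsf A_f+\mathsf A_{f+1}$. Thus $\mathbb EQ_j\le\mathbb EU_f+2m\lambda$. ∎

## Appendix C: Proof of Lemma 3

Let the patterns be $C_1,\dots,C_d$. On $\mathcal Z\times[\rho_-,\rho_+]$ define the continuous functions
$$k_q(z,\rho)=\Big[\max_{\omega\in C_q}\mu_{z,\rho}(\omega)-\tfrac12\Big]^+ .$$
The sets $\{\mu_{z,\rho}(\omega)>\frac12\}$, $\omega\in C_q$, are relatively open and disjoint. Hence each connected component of $\{k_q>0\}$ has a single majority cluster $\omega$.

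On such a component, $z^q$ lies in $\bigcup_{b\in\omega}(b^q-2L,b^q)$. So the values of $z^q$ form an interval of length at most $2LN_B$, and at most $(D_0+2)L$ for clusters of diameter at most $D_0L$. No component therefore meets both faces of $\mathcal Z$ normal to direction $q$.

Set $f_q=-k_q$ on the components that meet the lower face, and $f_q=k_q$ elsewhere. Components are relatively open, so $f_q$ is continuous. It is nonpositive on the lower face and nonnegative on the upper face. Consequently the fixed points of
$$z\mapsto\mathrm{proj}_{\mathcal Z}\big(z-f(z,\rho)\big)$$
are exactly the zeros of $f=(f_1,\dots,f_d)$. These are the windows balanced in all $d$ patterns.

Browder's theorem [9] states that, for a cube $\mathcal Z$, a compact interval $\mathcal I$ and a continuous map $\Psi:\mathcal Z\times\mathcal I\to\mathcal Z$, the set $\{(z,\rho):\Psi(z,\rho)=z\}$ has a connected component that projects onto $\mathcal I$. Let $\mathcal K$ be such a component and take $(z_0,\rho_-)\in\mathcal K$.

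Two windows of sides $\rho\le\rho'$ have inner product at most $(\rho')^{-d}$, so their Gram entry is at most $(\rho/\rho')^{d/2}$. In particular $\mu_{z_0,\rho_-}$ is the first probe. For the second there are two cases.

- If $|z-z_0|\le L$ throughout $\mathcal K$, choose points of $\mathcal K$ with $\rho_l=2^l\rho_-$, $1\le l\le J$. The row sums are at most $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$.
- Otherwise, connectedness provides points of $\mathcal K$ with $|z_l-z_0|=lL/J$, $1\le l\le J$. Since $L/J>\rho_++1$, their windows have disjoint supports. The row sums are at most $1$.

In both cases all cubes lie in $z_0+[-L,2L]^d$. ∎

## Appendix D: Proof of Lemma 4

Keep only the first MS of each cell and identify it with the cell. Discarding the interference of the other streams can only increase its rate.

**Step 1: Reduction to scalar powers.** Put $\rho_0=L^{d/\alpha}$. Then $\rho_0\le\rho_-$, because $d(2\alpha-d)\le\alpha^2$. Define
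$$x_i=p_i\sum_b\Big(1+\frac{|b-i|}{\rho_0}\Big)^{-\alpha}\|\mathbf w_{i,b}\|^2,\qquad G_i=\sum_{b\in\omega(i)}\Big(1+\frac{|b-i|}{\rho_0}\Big)^{\alpha}\|\mathbf h_{i,b}\|^2 .$$
Cauchy–Schwarz and $\mathbf h_i\mathbf w_i=1$ give $p_i\le G_ix_i$. The pattern is independent of the current fading and $\rho_0^\alpha=N_B$. Hence
$$\mathbb E[G_i\mid C(t)]\lesssim\sum_{b\in\omega(i)}\big(g(b-i)+\rho_0^{-\alpha}\big)=O(1).$$

For $j\notin\omega(i)$, write $|\mathbf h_j\mathbf w_i|^2=E_{ji}\sum_b\sigma_{j,b}\|\mathbf w_{i,b}\|^2$. Put $E_{ji}=1$ for $j\in\omega(i)$. Given the pattern and the precoders, and for fixed $i$, the variables $E_{ji}$ with $j\notin\omega(i)$ are independent unit exponentials.

If $\rho\ge\rho_0$ and $|i-j|\le2\rho$, then $1+|j-b|\le3\rho(1+|i-b|/\rho_0)$. Therefore
$$p_i|\mathbf h_j\mathbf w_i|^2\gtrsim\rho^{-\alpha}x_iE_{ji}\qquad(j\notin\omega(i)). \tag{10}$$

**Step 2: Interference inside a window.** Take a window of side $\rho\in[\rho_0,DL]$ with support $W$, and let $X=\sum_{i\in W}x_i$. If $X=0$, all rates in $W$ vanish and the bounds below are trivial (with $\gamma=0$ in the case of $\nu$).

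Otherwise, call a cluster with the largest share of $X$ the *leader*. Let $yX$ be the total share of the others. Put
$$u_i=\frac{2x_i}X+\frac{x_i}{yX}\mathbf 1[i\notin\text{leader}],\qquad\zeta_j=\sum_{i\in W}u_i\log^+\frac1{E_{ji}},$$
omitting the second term of $u_i$ if $y=0$. Then $\sum_iu_i\le3$.

The sum of $x_i$ over $W\setminus\omega(j)$ equals $yX$ if $j$ is in the leader, and is at least $X/2$ otherwise. By (10) and the weighted arithmetic–geometric mean inequality, every $j\in W$ has
$$I_j\gtrsim e^{-\zeta_j}\rho^{-\alpha}X\times\begin{cases}y,& j\text{ in the leader},\\ 1,&\text{otherwise}.\end{cases} \tag{11}$$

The weights $u_i$ may depend on all the $E_{ji}$, so we bound the errors uniformly. For a fixed window $\mu$ of side at least $\rho_0$ supported in $W$,
$$\sum_j\mu(j)\zeta_j\le3\max_{i\in W}Y_i,\qquad Y_i=\sum_j\mu(j)\log^+\frac1{E_{ji}} .$$
Let $s=\rho_0^d/2$, so that $2s\mu(j)\le1$. We have $\mathbb E\max(1,E_{ji}^{-1/2})\le1+\sqrt\pi<3$. Conditional independence and Jensen's inequality give $\mathbb Ee^{sY_i}\le3^{2s}$. Hence
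$$\mathbb E\max_{i\in W}Y_i\le s^{-1}\log|W|+2\log3=O(1). \tag{12}$$

**Step 3: Proof of (3).** Apply Step 2 to $\nu$. From now on $W,X,y,\zeta_j$ refer to $\nu$, and $\omega^*$ is its leader. Define
$$\gamma=\min\{\log(1/y),\,a\log L\},\qquad\Xi=1+L^{-\alpha-a}X.$$
We have $X\le\sum_b(1+\mathrm{dist}(b,W)/\rho_0)^{-\alpha}P_b$, and the coefficients sum to $O(L^d)$. By feasibility and $\overline P\le L^a$, the time average of $\mathbb E\Xi$ is $O(1)$.

The noise power $1$ is at least $L^{-\alpha-a}X/\Xi$. Together with (11), this gives
$$1+I_j\gtrsim\frac{F_j}{\Xi e^{\zeta_j}},\qquad F_j=L^{-\alpha}X\times\begin{cases}e^{-\gamma},& j\in\omega^*,\\1,& j\notin\omega^*.\end{cases} \tag{13}$$
It follows that
$$R_j\le\log(1+x_j/F_j)+\log(1+G_j)+\zeta_j+\log\Xi+O(1).$$
By (12), all terms after the first contribute only a term $\xi$ when averaged over any of our windows.

For a probability vector $\mu$, a set $S$ and numbers $s_j\ge0$, Jensen's inequality gives
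$$\sum_{j\in S}\mu(j)\log(1+s_j)\le\mu(S)\log\Big(1+\sum_{j\in S}\mu(j)s_j\Big)+1. \tag{14}$$
Apply (14) to $\omega^*$ and to its complement. With $f=\nu(\omega^*)\le\eta/4$,
$$R(\nu)\le f\log(1+L^{\alpha-d}e^\gamma)+(1-f)\log(1+L^{\alpha-d}y)+\xi.$$
The first logarithm is at most $\log2+\overline R+\gamma$. Since $\overline R=\eta a\log L$ and $\eta<1$, the second is at most
$$\log2+\overline R-\min\{\log(1/y),\overline R\}\le\log2+\overline R-\eta\gamma.$$
As $f-(1-f)\eta\le-\eta/2$, we obtain (3).

**Step 4: Proof of (4).** Let $c_l=\rho_l^{d/2}\sum_j\mu_l(j)\sqrt{x_j/X}$. The vector $(\sqrt{x_j/X})_{j\in W}$ has unit length and the Gram matrix has norm at most $6$. Hence $\sum_lc_l^2\le6$.

Use $F_j\ge L^{-\alpha}Xe^{-\gamma}$, the inequality $\log(1+s)\le2\log(1+\sqrt s)$ and Jensen's inequality. Since $L^\alpha\rho_l^{-d}\ge J$,
$$\begin{aligned}\sum_j\mu_l(j)\log\Big(1+\frac{x_j}{F_j}\Big)&\le\gamma+\log\big(2+2L^\alpha\rho_l^{-d}c_l^2\big)\\&\le\gamma+\log\frac{L^\alpha\rho_l^{-d}}J+\log(2+2Jc_l^2).\end{aligned}$$
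On averaging over $l$, the middle term becomes $\overline R+d\delta-\log J$ and the last is at most $\log14$. This proves (4).

**Step 5: Proof of (5).** Let $\mu$ be a window of the probe, with side $\rho$. Step 2 applied to $\mu$ gives $X'\le X$, $y'$, a leader $\omega'$ and errors $\zeta_j'$. Put $y''=\max(y',\rho^{d-\alpha})\le1$.

Since $\rho\ge\rho_-$, we have $L^{-\alpha}\ge\rho^{-\alpha}\rho^{d-\alpha}$. Combining (11) for $\mu$ with (13) gives, on the support of $\mu$,
$$1+I_j\gtrsim\frac{\rho^{-\alpha}X'}{\Xi e^{\zeta_j+\zeta_j'}}\times\begin{cases}e^{-\gamma}y'',& j\in\omega',\\1,& j\notin\omega'.\end{cases}$$
Apply (14) to $\omega'$ and its complement, with $f=\mu(\omega')$. Since $\rho^{\alpha-d}y''\ge1$,
$$\begin{aligned}R(\mu)&\le f\log\big(1+e^\gamma\rho^{\alpha-d}/y''\big)+(1-f)\log\big(1+\rho^{\alpha-d}y''\big)+\xi\\&\le(\alpha-d)\log\rho+\gamma+(1-2f)\log y''+\xi .\end{aligned}$$
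If $\mu$ is balanced, then $f\le\frac12$ and the term in $y''$ is nonpositive. Averaging over the probe gives (5).

Finally, if $\omega^*$ misses the support of $\bar\mu$, then $F_j=L^{-\alpha}X$ on that support. Steps 4 and 5 then hold with $0$ in place of $\gamma$. ∎

## Appendix E: Proof of Theorems 1 and 2

Let a policy support $\lambda$. Choose horizons $T\to\infty$ along which $\sum_i\mathbb EQ_i(T)/T\to0$ and the expected time shares of all patterns converge. Along them, every time-averaged expected rate has lower limit at least $\lambda$.

**Theorem 1.** Inequality (3) gives $\lambda\le\overline R+O(1)$ for every library. Together with Lemma 2, this proves $\lambda^*_\infty=\overline R+O(1)$ and the upper bounds on $\mathrm{Gap}_m$ for $m\ge\alpha$. For $m<\alpha$ the upper bound follows from $\lambda_m^*\ge0$.

For the lower bounds, take the $d$ most used patterns, repeating one if the library has fewer. Their total time share is $\kappa\ge d/\max(m,d)$. Apply Lemma 3 with $\mathcal Z=[L,L+3LN_B]^d$. Let $\nu$ be the bulk window on $z_0+[-L,(D-1)L]^d$, which fits in the network by Assumption 3.

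Use (5) in the slots of these patterns and (4) in the others. Adding $2/\eta$ times (3) cancels $\gamma$ in every slot. Taking expectations and time averages gives
$$\Big(1+\frac2\eta\Big)(\overline R-\lambda)\ge(\kappa\alpha-d)\,\delta+(1-\kappa)\log J-O(1). \tag{15}$$
The right side increases with $\kappa$, because $\delta\ge\log(L/\rho_+)$ implies $\alpha\delta\ge\log J$.

If $m<\alpha$, use the first probe. Then $J=1$ and $\delta=\frac{\alpha-d}{2\alpha-d}\log L$. The right side of (15) is at least
$$\frac{\alpha-d}{2\alpha-d}\Big(\frac{\alpha}{\max(m,d)}-1\Big)\log N_B-O(1),$$
and the coefficient is positive.

If $m=\alpha$, use the second probe and $\kappa\ge d/\alpha$. The right side is at least $(1-d/\alpha)\log\log N_B-O(1)$. This proves Theorem 1.

**Theorem 2, part 1.** The clusters of Algorithm 1 have diameter at most $L$, so Lemma 2 gives the upper bounds.

For the lower bounds, fix an integer $M$. Apply Lemma 3 in $M$ cubes of side $(D_0+3)L$, spaced so that the supports of different probes are more than $D_0L$ apart. One bulk window, with $D$ depending on $M$ and $D_0$, contains all the probes.

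The cluster $\omega^*$ meets at most one probe. The average of (4) or (5) over the probes therefore contains only $\gamma/M$. The two bounds above now hold with $1+2/(\eta M)$ in place of $1+2/\eta$. Let $N_B\to\infty$ and then $M\to\infty$.

**Theorem 2, part 2.** Let $p$ be the common power in a slot. Suppose $j$ lies in the support of a balanced window of side $\rho\ge\rho_0$. That support has at least $\rho^d/2$ cells $i$ outside $\omega(j)$, and each has $x_i\ge p/G_i$. By (10) and the arithmetic–geometric mean inequality,
$$R_j\le(\alpha-d)\log\rho+\operatorname{avg}_i\big(\log^+G_i+\log^+(1/E_{ji})\big)+O(1).$$
The average has bounded mean given the pattern.

Take $j$ in the support of the first probe. Use that window in the $d$ most used patterns. In the other patterns use $\nu$, which is always balanced. This gives $\lambda\le\overline R-\kappa(\alpha-d)\delta+O(1)$ with $\delta=\Theta(\log N_B)$. ∎
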